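# Adversarial quantum channel discrimination up to polynomial factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial channel discrimination, a tester must tell two finite-dimensional quantum channels apart while an adversary supplies their inputs. Fang, Fawzi and Fawzi found the Stein exponent of this game and showed that adaptive strategies do not change it. We determine the least weighted sum of the two error probabilities, for every weight and every number $n$ of rounds, up to a factor $O(n^5)$ whose constant depends only on the channels. The same estimate holds against a fully adaptive adversary and against one who repeats a single input. In particular, adaptivity does not change the Chernoff exponent, or the Hoeffding exponent at rates near which it is finite. An example shows that it can raise the error by a factor of order $\sqrt n$. Under a support condition, to which the general case reduces, we approximate the Stein exponent by a semidefinite program of size polynomial in the dimensions, the inverse accuracy and the logarithm of a condition number. Finally, we prove a de Finetti reduction for adaptive strategies: any test preceded by a random permutation loses at most a polynomial factor against them.

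---

How well two quantum channels can be distinguished depends on who chooses their inputs. When the tester does, the Stein exponent is the regularized channel relative entropy, and the strong converse has recently been proved [4]. An untrusted device calls for the opposite model. There an adversary chooses the inputs, keeps a quantum memory and reads the environment of the channel, while the tester only measures the outputs.

Fang, Fawzi and Fawzi [1] introduced this model, following the classical work of Brandão, Harrow, Lee and Peres [5]. Their main theorem makes three assertions: the Stein exponent is the regularized minimum output relative entropy, it can be approximated by convex programs, and adaptive strategies do not lower it. Their finite-size estimates have a remainder $O(n^{2/3}\log n)$ in the exponent [1,2]. Their programs have size exponential in the square of the channel dimension [1,3].

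The Stein exponent describes one end of the trade-off between the two errors. For a pair of states, the rest of the region in which both errors vanish is governed by the Petz Rényi divergence [6,7]. For composite hypotheses, regularization is needed even in the i.i.d. case [8]. Fang and Hayashi [9] expressed the Hoeffding exponent of sequences of convex compact sets closed under tensor products as a regularized divergence between those sets, and applied this to adversarial discrimination. Fang [10] treated the Chernoff exponent, and Ref. [11] studies Stein exponents of games with parallel jammers. To our knowledge, it has remained open whether an adaptive adversary is stronger than a non-adaptive one for the Hoeffding and Chernoff exponents. The chain rules of [1] concern the measured and sandwiched divergences, which are too small to decide this.

Here we answer this question at the level of error probabilities rather than exponents. We determine the trade-off up to a polynomial factor whose degree is independent of the channels, and we show that some growing factor is unavoidable. The same method removes the exponential dependence on the dimension from the computation of the Stein exponent. A separate argument compares adaptive and i.i.d. adversaries for every test, optimal or not.

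***The adversarial model.—*** All systems are finite-dimensional and logarithms are natural. Let $\mathcal N\in\mathrm{CPTP}(A:B)$, and let $\mathcal M\in\mathrm{CP}(A:B)$ be nonzero. We take $\mathcal M$ to be trace non-increasing. This loses nothing, since replacing $\mathcal M$ by $t\mathcal M$ multiplies every type-II error by $t^n$.

In each round the adversary feeds a system $A$ into a Stinespring dilation of the true map. The tester receives $B$. The adversary then applies any channel to the environment and its own memory to prepare the next input. Let $\mathscr A_n$ and $\mathscr B_n$ be the sets of operators on $B^n$ obtainable in this way from $\mathcal N$ and $\mathcal M$, with $\mathscr A_0=\mathscr B_0=\{1\}$. We use two properties established in [1], which hold equally for $\mathscr B_n$ and $\mathcal M$.

* **(A1)** The set $\mathscr A_n$ is convex.
* **(A2)** Each $\rho_n\in\mathscr A_n$ equals $\mathcal N(\rho'_{B^{n-1}A})$ for some $\rho'\ge0$ with $\operatorname{Tr}_A\rho'\in\mathscr A_{n-1}$.

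Non-adaptive strategies give the subset $\mathscr A_n'=\{\mathcal N^{\otimes n}(\rho_{A^n})\}$. Repeating one input gives the still smaller set $\mathscr A_n^{\rm iid}=\{\rho^{\otimes n}:\rho\in\mathscr A_1\}$. The sets $\mathscr B_n'$ and $\mathscr B_n^{\rm iid}$ are defined likewise.

A test $0\le T\le I$ has worst-case errors
$$\alpha(T)=\sup_{\rho_n\in\mathscr A_n}\operatorname{Tr}[\rho_n(I-T)],\qquad \beta(T)=\sup_{\sigma_n\in\mathscr B_n}\operatorname{Tr}[\sigma_nT].$$
For a weight $\lambda>0$, put
$$P_n(\lambda)=\min_T\,[\alpha(T)+\lambda\beta(T)].$$
Let $\beta_{n,\varepsilon}$ be the least $\beta(T)$ subject to $\alpha(T)\le\varepsilon$, and let $\alpha_{n,r}$ be the least $\alpha(T)$ subject to $\beta(T)\le e^{-nr}$. A prime or a superscript "iid" indicates the corresponding restricted adversary.

For a divergence $\mathbb D$, its regularized minimum output version is
$$\mathbb D^{\inf,\infty}(\mathcal N\|\mathcal M)=\lim_{n\to\infty}\frac1n\inf_{\rho_n\in\mathscr A_n',\ \sigma_n\in\mathscr B_n'}\mathbb D(\rho_n\|\sigma_n).$$
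With $D$ the Umegaki relative entropy, the Stein's lemma of [1] reads
$$\lim_{n\to\infty}-\tfrac1n\log\beta_{n,\varepsilon}=\lim_{n\to\infty}-\tfrac1n\log\beta'_{n,\varepsilon}=D^{\inf,\infty}(\mathcal N\|\mathcal M),\qquad 0<\varepsilon<1.\tag{1}$$

***Optimal errors up to polynomial factors.—*** For $0<\theta<1$, the Petz divergence is $D_{{\rm P},1-\theta}(\rho\|\sigma)=-\frac1\theta\log\operatorname{Tr}[\rho^{1-\theta}\sigma^\theta]$, with no condition on the supports. Write
$$Q_\theta=\exp\big(-\theta\,D^{\inf,\infty}_{{\rm P},1-\theta}(\mathcal N\|\mathcal M)\big).$$
This quantity involves only non-adaptive strategies. Let $\gamma$ be the smallest nonzero eigenvalue occurring in $\mathcal N(I/|A|)$ or $\mathcal M(I/|A|)$.

**Theorem 1** (Optimal errors against adaptive adversaries). *There are absolute constants $C,c>0$ such that the following holds for $\mathcal N$ and $\mathcal M$ as above, with $K_n=C\gamma^{-4}n^5$.*

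*(i) For every $n\ge1$ and every $\lambda>0$,*
$$\frac1{K_n}\inf_{0<\theta<1}\lambda^\theta Q_\theta^n\;\le\;P_n^{\rm iid}(\lambda)\;\le\;P_n(\lambda)\;\le\;\inf_{0<\theta<1}\lambda^\theta Q_\theta^n.\tag{2}$$

*(ii) For one pair of classical channels and suitable weights $\lambda_n$, one has $P_n(\lambda_n)\ge c\sqrt n\,P_n'(\lambda_n)>0$ for all $n$.*

*(iii) Suppose that $\operatorname{supp}\mathcal N(I)\subseteq\operatorname{supp}\mathcal M(I)$, and let $0<\delta<1$. Then $D^{\inf,\infty}(\mathcal N\|\mathcal M)$ is determined within $\delta$ by the value of an explicit semidefinite program of size polynomial in $|A|$, $|B|$, $1/\delta$ and $\log(1/\gamma)$.*

Whenever the Stein exponent is finite, the support condition in (iii) can be arranged by restricting the input of $\mathcal N$. This leaves the exponent unchanged, and $\gamma$ then refers to the restricted pair (Sec. IV).

Since (2) is uniform in $\lambda$, it also controls the constrained errors. Define
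$$\Lambda_n(\varepsilon)=\sup_{0<\theta<1}\Big[nD^{\inf,\infty}_{{\rm P},1-\theta}-\frac{1-\theta}{\theta}\log\frac1\varepsilon\Big],\qquad E_{\rm H}(r)=\sup_{0<\theta<1}\frac{\theta}{1-\theta}\big[D^{\inf,\infty}_{{\rm P},1-\theta}-r\big].$$

**Corollary 2** (Error trade-off). *For all $n\ge1$ and $0<\varepsilon<1$,*
$$\Lambda_n(\varepsilon)\le-\log\beta_{n,\varepsilon}\le-\log\beta^{\rm iid}_{n,\varepsilon}\le\Lambda_n(2K_n\varepsilon)+\log(2K_n).\tag{3}$$
*If $E_{\rm H}$ is finite in a neighbourhood of $r$, then $-\log\alpha_{n,r}=nE_{\rm H}(r)+O(\log n)$. If $\mathcal N(I)\mathcal M(I)\neq0$, then $-\log P_n(1)=-n\inf_\theta\log Q_\theta+O(\log n)$. Both expansions also hold for the non-adaptive and i.i.d. adversaries.*

As $\theta\to0$, the divergence $D^{\inf,\infty}_{{\rm P},1-\theta}$ increases to $D^{\inf,\infty}$, because the smaller measured Rényi divergence already does [1]. The first inequality in (3) therefore recovers the tester's half of (1). The last inequality is informative only for $\varepsilon\le1/(2K_n)$, so at constant $\varepsilon$ the converse remains that of [1].

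***Chain rule and proof outline for Theorem 1.—*** The upper bound in (2) rests on a chain rule for the Petz divergence.

**Lemma 3** (Petz chain rule). *For $0<\theta<1$, every state $\rho_{RA}$ and every $\sigma_{RA}\ge0$,*
$$D_{{\rm P},1-\theta}\big(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA})\big)\ge D_{{\rm P},1-\theta}(\rho_R\|\sigma_R)+D^{\inf,\infty}_{{\rm P},1-\theta}(\mathcal N\|\mathcal M).$$

The last term cannot be increased, since iterating the improved rule would contradict the definition of that term. The lemma can also be iterated with a different pair of maps in each round. This gives an accumulation bound, in the sense of [1], for every Petz order below one.

We attach to each map a norm on operators acting on one copy of $B$, and interpolate between the two norms by Calderón's complex method [12]. Interpolating a row norm with a column norm goes back to Pisier [13], and complex interpolation has often been used for Rényi divergences [14]. An analytic function that certifies an upper bound on the interpolation norm can be tensored across rounds. This gives a chain rule and controls adaptive strategies.

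For the lower bound we take an extremal function of the dual problem and let $g$ be its trace. A test with small errors against i.i.d. inputs splits $g^n$ into two terms, each small near one edge of a strip. A contour integral whose real part is bounded below shows that they cannot both be too small. This proves (2) and identifies the squared interpolation norm with $Q_\theta$. Restricting the certificates to trigonometric polynomials then gives the semidefinite program.

***A de Finetti reduction for adaptive strategies.—*** Theorem 1 compares optimal tests, and its constant depends on $\gamma$. The next result applies to every test and depends only on $d=|B|$. A bar denotes the average over permutations of the $n$ systems, and $\Gamma_n=\binom{n+d^2-1}{n}\le(n+1)^{d^2-1}$.

**Theorem 4** (Adaptive de Finetti reduction). *There is a probability measure $\mu$ on $\mathscr B_1$, depending only on that set, such that for all $n$ and all $\sigma_n\in\mathscr B_n$,*
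$$\overline{\sigma_n}\le\Gamma_n^2\int\sigma^{\otimes n}\,d\mu(\sigma).\tag{4}$$
*The same holds for $\mathscr A_n$. Consequently every test satisfies*
$$\alpha(\overline T)\le\Gamma_n^2\,\alpha^{\rm iid}(T),\qquad\beta(\overline T)\le\Gamma_n^2\,\beta^{\rm iid}(T).\tag{5}$$

The test $\overline T$ is carried out by shuffling the systems and applying $T$. Thus (5) also covers testers restricted to, for example, local or separable measurements.

For non-adaptive strategies, a bound like (4) follows by applying the postselection technique [15] to the inputs. An adaptive strategy has no joint input state to which this could be applied. The reductions for convex constraints in [16] use fidelity-weighted mixtures over all states, whereas the mixture in (4) is supported on the allowed outputs. Our proof replaces the usual resolution of the symmetric subspace by a form of Leray's integral formula for convex domains [17].

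***Discussion.—*** Memory, entanglement across rounds and access to the environment together raise the least weighted error by at most a factor $\min\{K_n,\Gamma_n^2\}$. They can raise it by a factor of order $\sqrt n$. We have not optimized the degree five, and the best degree remains open. Part (iii) bounds the size of a semidefinite program; we have not analysed its bit complexity.

---

---

# Supplemental Material

This supplement contains the proofs of all statements in the main text.

## I. Preliminaries

### A. Notation and standard results

We write $\|\cdot\|_p$ for the Schatten norms. Powers of positive semidefinite operators are taken on their supports. The permutation-invariant operators on $B^n$ are the symmetric tensors in $\mathscr L(B)^{\otimes n}$, and they form a space of dimension $\Gamma_n$. Hence a permutation-invariant Hermitian operator has at most $\Gamma_n$ distinct eigenvalues.

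For $\rho,\sigma\ge0$, the inequality of Audenaert et al. [6] states that
$$\min_{0\le T\le I}\big(\operatorname{Tr}[\rho(I-T)]+\lambda\operatorname{Tr}[\sigma T]\big)\le\lambda^\theta\operatorname{Tr}[\rho^{1-\theta}\sigma^\theta].$$
The tests form a compact convex set, so (A1) and the minimax theorem [18] give
$$P_n(\lambda)\le\lambda^\theta\sup_{\rho_n\in\mathscr A_n,\ \sigma_n\in\mathscr B_n}\operatorname{Tr}[\rho_n^{1-\theta}\sigma_n^\theta].\tag{S1}$$
The same holds for the primed sets. For those, the supremum is supermultiplicative in $n$, so it is at most $Q_\theta^n$ by Fekete's lemma. Therefore
$$P_n^{\rm iid}(\lambda)\le P_n'(\lambda)\le\lambda^\theta Q_\theta^n.\tag{S2}$$

Let $\mathbb S=\{z:0<\operatorname{Re}z<1\}$. Call a vector-valued function *admissible* if it is bounded and continuous on $\overline{\mathbb S}$ and analytic on $\mathbb S$. The three-lines theorem says that $\log\sup_t\|F(x+it)\|$ is convex in $x$, for any norm. This holds on $(0,1)$ for bounded analytic $F$, and on $[0,1]$ for admissible $F$.

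Given two norms $|\cdot|_0,|\cdot|_1$ on a finite-dimensional complex space, their interpolation norm is
$$|X|_\theta=\inf\Big\{\max_{j=0,1}\sup_{t\in\mathbb R}|F(j+it)|_j:\ F\text{ admissible},\ F(\theta)=X\Big\}.$$
We call the maximum in this formula the *boundary norm* of $F$. Calderón's duality theorem [12] states that the dual of $|\cdot|_\theta$ equals the interpolation norm of the dual norms $|\cdot|_0^*$ and $|\cdot|_1^*$.

### B. Two norms attached to the channels

Let $\Pi_{\mathcal N}$ and $\Pi_{\mathcal M}$ be the support projections of $\mathcal N(I)$ and $\mathcal M(I)$. On the space $\mathscr X=\Pi_{\mathcal M}\mathscr L(B)\Pi_{\mathcal N}$, define
$$|F|_0=\max_{\rho\in\mathscr A_1}\|F\rho^{1/2}\|_2=\|\mathcal N^\dagger(F^\dagger F)\|_\infty^{1/2},\qquad |F|_1=\max_{\sigma\in\mathscr B_1}\|\sigma^{1/2}F\|_2=\|\mathcal M^\dagger(FF^\dagger)\|_\infty^{1/2}.$$
Both lie between $\sqrt\gamma\,\|F\|_2$ and $\|F\|_2$. They are therefore norms, and each is at most
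$$\kappa:=\gamma^{-1/2}\ge1$$
times the other. The same is true of their duals.

We identify $\mathscr X^*$ with $\Pi_{\mathcal N}\mathscr L(B)\Pi_{\mathcal M}$ through the pairing $\operatorname{Tr}[FG]$. The element
$$J:=\Pi_{\mathcal M}\Pi_{\mathcal N}\in\mathscr X$$
satisfies $\operatorname{Tr}[JG]=\operatorname{Tr}G$ for all $G\in\mathscr X^*$.

## II. Chain rule

We first prove the chain rule with the constant $|J|_\theta^2$. Proposition 9 will identify this constant with $Q_\theta$.

**Lemma 5.** *For $\rho_{RA},\sigma_{RA}\ge0$ and $0<\theta<1$,*
$$\operatorname{Tr}\big[\mathcal N(\rho_{RA})^{1-\theta}\mathcal M(\sigma_{RA})^\theta\big]\le|J|_\theta^2\,\operatorname{Tr}[\rho_R^{1-\theta}\sigma_R^\theta].$$

*Proof.* Write $\tilde\rho=\mathcal N(\rho_{RA})$ and $\tilde\sigma=\mathcal M(\sigma_{RA})$. Let $F$ be admissible with $F(\theta)=J$ and boundary norm $b$. Put
$$W(z)=\sigma_R^{(\theta-z)/2}\rho_R^{(z-\theta)/2},\qquad Y(z)=\tilde\sigma^{z/2}\big(W(z)\otimes F(z)\big)\tilde\rho^{(1-z)/2}.$$
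The function $Y$ is admissible. The support of $\tilde\rho$ lies in $\operatorname{supp}\rho_R\otimes\operatorname{ran}\Pi_{\mathcal N}$, and that of $\tilde\sigma$ lies in $\operatorname{supp}\sigma_R\otimes\operatorname{ran}\Pi_{\mathcal M}$. Hence $Y(\theta)=\tilde\sigma^{\theta/2}\tilde\rho^{(1-\theta)/2}$, and $\|Y(\theta)\|_2^2$ is the left side of the claim.

At $z=it$, the factor $\tilde\sigma^{z/2}$ is a contraction and $\mathcal N^\dagger(F^\dagger F)\le b^2I$. So
$$\|Y\|_2^2\le\operatorname{Tr}\big[\rho_{RA}\,(W^\dagger W\otimes\mathcal N^\dagger(F^\dagger F))\big]\le b^2\operatorname{Tr}[\rho_RW^\dagger W]=b^2\operatorname{Tr}[\rho_R^{1-\theta}\sigma_R^\theta].$$
At $z=1+it$, the same reasoning gives
$$\|Y\|_2^2\le\operatorname{Tr}\big[\sigma_{RA}\,(WW^\dagger\otimes\mathcal M^\dagger(FF^\dagger))\big]\le b^2\operatorname{Tr}[\sigma_RWW^\dagger]=b^2\operatorname{Tr}[\rho_R^{1-\theta}\sigma_R^\theta].$$
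Apply the three-lines theorem and take the infimum over $F$. ∎

By (A2), the lemma can be applied once per round. This gives
$$\operatorname{Tr}[\rho_n^{1-\theta}\sigma_n^\theta]\le|J|_\theta^{2n}\quad\text{for all }\rho_n\in\mathscr A_n,\ \sigma_n\in\mathscr B_n,\qquad\text{and hence}\qquad Q_\theta\le|J|_\theta^2.\tag{S3}$$
If $J=0$, then (S1) and (S3) show that every term of (2) vanishes, and Lemma 3 follows from Lemma 5. In Secs. III and IV we assume $J\ne0$.

## III. Proof of the error bounds

### A. Lower bound against i.i.d. inputs

The dual norms are linked to tests as follows.

**Lemma 6.** *For every test $T$ on $B^n$ and every $G\in\mathscr X^*$,*
$$|\operatorname{Tr}[(I-T)G^{\otimes n}]|\le\sqrt{\alpha^{\rm iid}(T)}\;(|G|_0^*)^n,\qquad|\operatorname{Tr}[TG^{\otimes n}]|\le\sqrt{\beta^{\rm iid}(T)}\;(|G|_1^*)^n.$$

*Proof.* Let $\mathscr K$ be the set of operators $\rho^{1/2}a$ with $\rho\in\mathscr A_1$, $a=a\Pi_{\mathcal M}$ and $\|a\|_2\le1$. It is compact and invariant under phases. It is also convex, because $G\in\mathscr X^*$ belongs to it exactly when
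$$\begin{pmatrix}\rho&G\\G^\dagger&\nu\end{pmatrix}\ge0\quad\text{for some }\rho\in\mathscr A_1\text{ and some }\nu\text{ with }\operatorname{Tr}\nu\le1.$$
Since $\max_{G\in\mathscr K}|\operatorname{Tr}[FG]|=|F|_0$, the set $\mathscr K$ is the unit ball of $|\cdot|_0^*$.

For $G=\rho^{1/2}a\in\mathscr K$, the Cauchy–Schwarz inequality gives
$$|\operatorname{Tr}[(I-T)G^{\otimes n}]|^2\le\operatorname{Tr}[\rho^{\otimes n}(I-T)^2]\le\alpha^{\rm iid}(T).$$
The first claim follows by homogeneity. For the second, argue in the same way with the operators $a\sigma^{1/2}$, where $\sigma\in\mathscr B_1$ and $a=\Pi_{\mathcal N}a$. ∎

Let $\mathscr G$ be the set of analytic functions $G:\mathbb S\to\mathscr X^*$ such that
$$|G(z)|_j^*\le\kappa^{|\operatorname{Re}z-j|}\qquad(z\in\mathbb S,\ j=0,1).\tag{S4}$$
This set is convex, and it is invariant under phases and vertical translations. By Montel's theorem it is compact for locally uniform convergence. Define
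$$\varphi(\theta)=\max_{G\in\mathscr G}|\operatorname{Tr}G(\theta)|.$$
Translation invariance gives $|\operatorname{Tr}G(z)|\le\varphi(\operatorname{Re}z)$ for all $G\in\mathscr G$.

**Lemma 7.**

*(a) $\varphi(\theta)\ge|J|_\theta$.*

*(b) The function $\log\varphi$ is convex and Lipschitz with constant $\log\kappa$. In particular, it extends continuously to $[0,1]$.*

*(c) Let $-u$ be a subgradient of $\log\varphi$ at $\theta\in(0,1)$. Then for some $G\in\mathscr G$, the function $g=\operatorname{Tr}G$ satisfies $g(\theta)=\varphi(\theta)$ and $g'(\theta)=-u\varphi(\theta)$.*

*Proof.* (a) Let $G$ be admissible with boundary norm at most one for the dual norms. Then $|G|_j^*\le1$ on the line $\operatorname{Re}z=j$ and $|G|_j^*\le\kappa$ on the other line. The three-lines theorem gives (S4). By Calderón's duality theorem, the supremum of $|\operatorname{Tr}[JG(\theta)]|$ over these $G$ is $|J|_\theta$.

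(b) We have $\varphi(\theta)=\sup_G\sup_t|\operatorname{Tr}G(\theta+it)|$, so $\log\varphi$ is convex by the three-lines theorem. Moreover,
$$\kappa^{-|\theta-j|}|J|_j\le\varphi(\theta)\le\kappa^{|\theta-j|}|J|_j\qquad(j=0,1).$$
The upper bound follows from (S4). For the lower bound, choose $G_j$ with $|G_j|_j^*=1$ and $\operatorname{Tr}G_j=|J|_j$. The functions $\kappa^{-z}G_0$ and $\kappa^{z-1}G_1$ belong to $\mathscr G$ and give the bound. Thus the convex function $\log\varphi$ has slope at least $-\log\kappa$ at $0$ and at most $\log\kappa$ at $1$.

(c) At any $\theta'\in(0,1)$, choose a maximizer with $g(\theta')=\varphi(\theta')$. Then $\operatorname{Re}g(z)\le\varphi(\operatorname{Re}z)$, with equality at $z=\theta'$. If $\varphi$ is differentiable at $\theta'$, comparing the two gradients gives $g'(\theta')=\varphi'(\theta')$.

Let such points approach $\theta$ from the left and from the right. Since $\varphi$ is convex and $\mathscr G$ is compact, we obtain two elements of $\mathscr G$ with $g(\theta)=\varphi(\theta)$, whose values $g'(\theta)$ are the two one-sided derivatives of $\varphi$. A convex combination of them has the required derivative. ∎

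The next lemma is the main estimate.

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Let $\frac1{2n}\le\theta\le1-\frac1{2n}$, let $-u$ be a subgradient of $\log\varphi$ at $\theta$, and put $\lambda=e^{2nu}$. Then*
$$P_n^{\rm iid}(\lambda)\ge c_0\,\kappa^{-5}n^{-5}\,\lambda^\theta\varphi(\theta)^{2n}.$$

*Proof.* Take $G$ and $g$ from Lemma 7(c). Write $\zeta=z-\theta$ and $\eta=1/(4n)$, and set
$$f(z)=e^{u\zeta}g(z)/\varphi(\theta).$$
Then $f(\theta)=1$, $f'(\theta)=0$, and $|f|\le1$ on the line $\operatorname{Re}z=\theta$. By Lemma 7(b), we have $|u|\le\log\kappa$ and $|f|\le\kappa^2$ on $\mathbb S$.

*1) A test splits $f^n$.* Let $T$ attain $P_n^{\rm iid}(\lambda)$, and define $\xi\ge0$ by $P_n^{\rm iid}(\lambda)=\xi^2\lambda^\theta\varphi(\theta)^{2n}$. We have $f^n=f_0+f_1$, where
$$f_0(z)=\frac{e^{nu\zeta}}{\varphi(\theta)^n}\operatorname{Tr}[(I-T)G(z)^{\otimes n}],\qquad f_1(z)=\frac{e^{nu\zeta}}{\varphi(\theta)^n}\operatorname{Tr}[TG(z)^{\otimes n}].$$
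Both functions are bounded and analytic on $\mathbb S$. Lemma 6, the bound (S4) and the identity $\kappa^{2n\eta}=\sqrt\kappa$ give
$$|f_0|\le\sqrt\kappa\,\xi\ \text{ on }\operatorname{Re}z=\eta,\qquad|f_1|\le\sqrt\kappa\,\xi\ \text{ on }\operatorname{Re}z=1-\eta.\tag{S5}$$

*2) An integral of $f^n$ is bounded below.* Define
$$k(z)=\Big((n+1)\frac{f'(z)}{\zeta}+2f(z)\Big)e^{\zeta^2}.$$
This is analytic on $\mathbb S$ because $f'(\theta)=0$. Also $1-f^{n+1}=O(\zeta^2)$ near $\theta$, and
$$\frac{d}{dz}\Big[(1-f^{n+1})\frac{e^{\zeta^2}}{\zeta}\Big]=-(n+1)f^n\frac{f'}{\zeta}e^{\zeta^2}+(1-f^{n+1})(2-\zeta^{-2})e^{\zeta^2}.$$
The left side integrates to zero along the line $\zeta=it$. Rearranging gives
$$\int_{\mathbb R}(f^nk)(\theta+it)\,dt=2\sqrt\pi+\int_{\mathbb R}\big(1-f(\theta+it)^{n+1}\big)\frac{e^{-t^2}}{t^2}\,dt.\tag{S6}$$
Since $|f(\theta+it)|\le1$, the last integrand has nonnegative real part. The left side of (S6) therefore has modulus at least $2\sqrt\pi$.

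*3) The same integral is bounded above.* On $\eta\le\operatorname{Re}z\le1-\eta$, Cauchy's estimate gives $|f'|\le4n\kappa^2$. On the two boundary lines of this smaller strip, $|\zeta|\ge\max\{\eta,|t|\}$ and $|e^{\zeta^2}|\le e^{1-t^2}$, where $t=\operatorname{Im}z$. On either line, then,
$$\int|k|\,dt\le C_1\kappa^2n^2\log(2n)$$
for an absolute constant $C_1$.

Insert $f^n=f_0+f_1$ in the left side of (S6). Move the integral of $f_0k$ to the line $\operatorname{Re}z=\eta$ and that of $f_1k$ to the line $\operatorname{Re}z=1-\eta$. The Gaussian factor justifies both shifts. By (S5),
$$2\sqrt\pi\le2C_1\kappa^{5/2}n^2\log(2n)\,\xi.$$
Squaring and using $\log^2(2n)\le2n$ proves the lemma. ∎

### B. Proofs of Lemma 3, Theorem 1(i) and Corollary 2

**Proposition 9.** *For $0<\theta<1$, one has $Q_\theta=|J|_\theta^2=\varphi(\theta)^2$.*

*Proof.* By (S3) and Lemma 7(a), $Q_\theta\le|J|_\theta^2\le\varphi(\theta)^2$. For all large $n$, Lemma 8 and (S2) give $c_0\kappa^{-5}n^{-5}\varphi(\theta)^{2n}\le Q_\theta^n$. Take $n$-th roots and let $n\to\infty$. ∎

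Together with Lemma 5, this proves Lemma 3.

*Proof of Theorem 1(i).* The last inequality in (2) follows from (S1), (S3) and Proposition 9. The middle one follows from the inclusion of the strategy sets.

For the first, write $\lambda=e^{2nu}$ and
$$\Xi=\inf_{0<\theta<1}\lambda^\theta Q_\theta^n=\min_{0\le\theta\le1}\lambda^\theta\varphi(\theta)^{2n}.$$
Let $\theta$ minimize the convex function $u\theta+\log\varphi(\theta)$ over $[\frac1{2n},1-\frac1{2n}]$. One of three cases occurs.

*Case 1: $-u$ is a subgradient of $\log\varphi$ at $\theta$.* Lemma 8 gives $P_n^{\rm iid}(\lambda)\ge c_0\kappa^{-5}n^{-5}\,\Xi$.

*Case 2: $\theta=\frac1{2n}$, and there is a subgradient $-u'$ at $\theta$ with $u'<u$.* Put $\lambda'=e^{2nu'}<\lambda$. By Lemma 7(b), $(\lambda')^\theta\ge\kappa^{-1}$ and $\varphi(\theta)^{2n}\ge\kappa^{-1}\varphi(0)^{2n}$. Lemma 8 then gives
$$P_n^{\rm iid}(\lambda)\ge P_n^{\rm iid}(\lambda')\ge c_0\kappa^{-7}n^{-5}\varphi(0)^{2n}\ge c_0\kappa^{-7}n^{-5}\,\Xi.$$

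*Case 3: $\theta=1-\frac1{2n}$, and there is a subgradient $-u'$ at $\theta$ with $u'>u$.* Now $\lambda'=e^{2nu'}>\lambda$. We have $(\lambda')^{\theta-1}\ge\kappa^{-1}$ and $\varphi(\theta)^{2n}\ge\kappa^{-1}\varphi(1)^{2n}$, so
$$P_n^{\rm iid}(\lambda)\ge\frac{\lambda}{\lambda'}P_n^{\rm iid}(\lambda')\ge c_0\kappa^{-7}n^{-5}\lambda\varphi(1)^{2n}\ge c_0\kappa^{-7}n^{-5}\,\Xi.$$

Since $\kappa^7\le\gamma^{-4}$, the claim holds with $C=1/c_0$. ∎

*Proof of Corollary 2.* For $a,b\in\mathbb R$, apply (2) with $\lambda=e^{b-a}$ and multiply by $e^a$. This gives two implications.

* If $(1-\theta)a+\theta b\le n\theta D^{\inf,\infty}_{{\rm P},1-\theta}$ for some $\theta$, then some test has $\alpha(T)\le e^{-a}$ and $\beta(T)\le e^{-b}$.
* Otherwise, every test has $e^a\alpha^{\rm iid}(T)+e^b\beta^{\rm iid}(T)\ge1/K_n$.

The first implication, with $e^{-a}=\varepsilon$ and any $b<\Lambda_n(\varepsilon)$, gives the lower bound in (3). The second, with $e^{-a}=2K_n\varepsilon$ and any $b>\Lambda_n(2K_n\varepsilon)$, gives $\beta^{\rm iid}_{n,\varepsilon}\ge e^{-b}/(2K_n)$. This is the upper bound in (3).

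Exchanging the roles of the two errors gives
$$nE_{\rm H}(r)\le-\log\alpha_{n,r}\le-\log\alpha^{\rm iid}_{n,r}\le nE_{\rm H}\Big(r-\frac{\log(2K_n)}{n}\Big)+\log(2K_n).$$
The function $E_{\rm H}$ is convex. If it is finite near $r$, it is Lipschitz near $r$, and the expansion of $\alpha_{n,r}$ follows.

The expansion of $P_n(1)$ is (2) at $\lambda=1$. Its leading coefficient is finite by Lemma 7(b), since $\mathcal N(I)\mathcal M(I)\ne0$ means $J\ne0$. The non-adaptive quantities lie between the i.i.d. and adaptive ones. ∎

### C. An example in which adaptivity helps

The adversary below switches from a random increment to a deterministic one. The idea resembles the timid and bold strategies used for feedback coding in [19].

*Proof of Theorem 1(ii).* Both channels measure an input bit and emit one of five symbols, with the following probabilities.

| channel, input | $+1$ | $-1$ | $0$ | $\mathsf n$ | $\mathsf m$ |
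|---|---|---|---|---|---|
| $\mathcal N$, 1 | 4/5 | 1/5 | 0 | 0 | 0 |
| $\mathcal M$, 1 | 1/5 | 4/5 | 0 | 0 | 0 |
| $\mathcal N$, 0 | 0 | 0 | 4/5 | 1/5 | 0 |
| $\mathcal M$, 0 | 0 | 0 | 4/5 | 0 | 1/5 |

The environment holds a copy of the output. Consider a string in $\{+1,-1,0\}^n$ with $k$ nonzero entries and sum $S$. Given inputs compatible with it, its probability is $(4/5)^n2^{-k}2^{S}$ under $\mathcal N$ and $(4/5)^n2^{-k}2^{-S}$ under $\mathcal M$. Put $x=\lceil\sqrt n\rceil$ and $\lambda_n=4^x$, and let $S_k$ denote simple symmetric random walk.

*Non-adaptive strategies.* Use the test that accepts $\mathcal N$ when it sees $\mathsf n$, or when it sees neither flag and $S\ge x$. A non-adaptive strategy is a mixture of input strings. For an input string with $k$ ones, the type-I error and $\lambda_n$ times the type-II error are each at most
$$(4/5)^n2^x\;\mathbb E\,2^{-|S_k-x|}.$$
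Unimodality of the binomial distribution gives $\Pr[S_k=j]\le1/(j+1)$ for $j\ge0$. Splitting the expectation at $S_k=x/2$ bounds it by $2^{-x/2}+6/x$. Hence $P_n'(\lambda_n)=O(n^{-1/2})\,(4/5)^n2^x$. This error is positive, since both channels can emit the all-zero string.

*An adaptive strategy.* Under either hypothesis, use input 1 until the running sum reaches $x$, and use input 0 from then on. Consider a string that first reaches $x$ at time $k\le n$ and continues with zeros. Whatever the test decides on it, this string contributes $(4/5)^n2^{-k}2^x$ to the weighted error. Summing over these strings gives
$$P_n(\lambda_n)\ge(4/5)^n2^x\Pr\big[\max_{k\le n}S_k\ge x\big]\ge(4/5)^n2^x\Pr[S_n\ge x].$$
The last probability is positive for every $n$, and it has a positive limit by the central limit theorem. ∎

## IV. Computing the Stein exponent

We first justify the reduction to $\Pi_{\mathcal N}\le\Pi_{\mathcal M}$. Let $A_0=\ker\mathcal N^\dagger(I-\Pi_{\mathcal M})$. If $D(\mathcal N^{\otimes n}(\rho)\|\mathcal M^{\otimes n}(\sigma))$ is finite, each one-site marginal of $\rho$ is supported in $A_0$. Hence $\rho$ is supported in $A_0^{\otimes n}$. If $A_0=0$, the Stein exponent is infinite. Otherwise, precompose $\mathcal N$ with a channel from $A$ to $A_0$ that fixes all states on $A_0$. This preserves $D^{\inf,\infty}$ and ensures $\Pi_{\mathcal N}\le\Pi_{\mathcal M}$, which we assume in this section.

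The next lemma compares the Stein exponent with a nearby Petz divergence. Its blocking argument follows [1,2].

**Lemma 10.** *Let $m\ge1$, $0<\theta<1$ and $\ell=\log(2\gamma^{-m})$. Then*
$$0\le D^{\inf,\infty}-D^{\inf,\infty}_{{\rm P},1-\theta}\le\frac{\log(2\Gamma_m)+\theta(1+\ell^2/2)}{m}.$$

*Proof.* The first inequality is monotonicity of the Petz divergence in its order.

Let $D_{{\rm M},1-\theta}\le D_{{\rm P},1-\theta}$ be the measured Rényi divergence. The chain rule of [1] states that
$$D_{{\rm M},1-\theta}(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA}))\ge D_{{\rm M},1-\theta}(\rho_R\|\sigma_R)+\inf_{\rho\in\mathscr A_1,\,\sigma\in\mathscr B_1}D_{{\rm M},1-\theta}(\rho\|\sigma).$$
Iterating it for the pair $\mathcal N^{\otimes m},\mathcal M^{\otimes m}$ gives
$$mD^{\inf,\infty}_{{\rm P},1-\theta}\ge\inf_{\rho\in\mathscr A_m',\,\sigma\in\mathscr B_m'}D_{{\rm M},1-\theta}(\rho\|\sigma).$$
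By data processing, we may restrict this infimum to permutation-invariant $\rho$ and $\sigma$.

Work on the range of $\Pi_{\mathcal M}^{\otimes m}$, and put $\sigma'=\frac12\big(\sigma+\mathcal M(I/|A|)^{\otimes m}\big)$. Then $\sigma'\in\mathscr B_m'$, $\sigma'\ge\gamma^m/2$ and $\sigma\le2\sigma'$. Measure in a basis that diagonalizes both $\sigma'$ and the pinching of $\rho$ by $\sigma'$. Let $p$ and $q$ be the outcome weights of $\rho$ and $\sigma'$.

Pinching lowers the relative entropy by at most the logarithm of the number of distinct eigenvalues of $\sigma'$ [20]. Also $D(\rho\|\sigma')\ge mD^{\inf,\infty}$ by subadditivity. Therefore
$$D_{{\rm M},1-\theta}(\rho\|\sigma)\ge D_{1-\theta}(p\|q)-\log2,\qquad D(p\|q)\ge mD^{\inf,\infty}-\log\Gamma_m.$$

The variable $Z=\log(p/q)$ satisfies $Z\le\ell$ and $\mathbb E_p\,e^{-Z}\le1$. For real $z\le\ell$,
$$e^{-\theta z}\le1-\theta z+\theta^2(\ell^2/2+e^{-z}),$$
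as one checks separately for $z\ge0$ and $z<0$. Taking expectations and using $\log y\le y-1$ gives
$$D_{1-\theta}(p\|q)\ge D(p\|q)-\theta(1+\ell^2/2).$$
Combining these bounds proves the lemma. ∎

For $0<s\le1$ and an integer $L\ge1$, let $v(s,L)$ be the infimum of $q$ over $F_{-L},\dots,F_L\in\mathscr X$ such that the function $F(z)=\sum_{|k|\le L}F_ke^{ks(z-\theta)}$ satisfies
$$\sum_kF_k=J,\qquad|F(j+it)|_j^2\le q\quad(t\in\mathbb R,\ j=0,1).\tag{S7}$$
The use of periodic functions in complex interpolation goes back to Cwikel [21]. We need a quantitative form with a bound on the degree.

**Lemma 11.** *Let $0<\theta\le\frac12$, and put $L_0=\big\lceil\frac1{s\theta}\log\frac{2\kappa}{s^2\theta}\big\rceil$ and $L=\lceil2L_0^2/s\rceil$. Then $Q_\theta\le v(s,L)\le e^{6s}Q_\theta$.*

*Proof.* The functions in (S7) are admissible, so the first inequality follows from Proposition 9. For the second, let $F$ be any admissible function with $F(\theta)=J$ and boundary norm $b$.

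*1) Periodization.* Put $w(\zeta)=\big(\frac{\sinh(s\zeta/2)}{s\zeta/2}\big)^2$ and
$$\tilde F(z)=\sum_{l\in\mathbb Z}w(z-\theta+2\pi il/s)\,F(z+2\pi il/s).$$
The series converges locally uniformly on $\overline{\mathbb S}$, and $\tilde F$ has period $2\pi i/s$. Since $w(0)=1$ and $w(2\pi il/s)=0$ for $l\ne0$, we have $\tilde F(\theta)=J$. The identities
$$\sum_{l\in\mathbb Z}\frac1{x^2+(y+l\pi)^2}=\frac{\sinh2x}{x(\cosh2x-\cos2y)},\qquad|\sinh(x+iy)|^2=\frac{\cosh2x-\cos2y}{2}$$
give
$$\sum_l|w(\zeta+2\pi il/s)|=\frac{\sinh(s\operatorname{Re}\zeta)}{s\operatorname{Re}\zeta}\le1+s\qquad(|\operatorname{Re}\zeta|\le1).$$
So $\tilde F$ is admissible, with boundary norm at most $b'=(1+s)b$.

*2) Truncation.* Expand $\tilde F(z)=\sum_kF_ke^{ks(z-\theta)}$. Each term is an average of vertical translates of $\tilde F$ multiplied by phases, so it has boundary norm at most $b'$. Using the left boundary line for $k\le0$ and the right one for $k>0$, we obtain
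$$\max_j|F_k|_j\le\kappa b'e^{-|k|s\theta}.$$
The Fejér mean $\sum_{|k|\le L}(1-|k|/L)F_ke^{ks(z-\theta)}$ is an average of vertical translates of $\tilde F$. Its boundary norm is therefore at most $b'$. Add to it the function
$$\sum_{|k|\le L_0}\frac{|k|}{L}F_ke^{ks(z-\theta)}+\sum_{|k|>L_0}\min\Big\{1,\frac{|k|}{L}\Big\}F_k.$$
The result has the form required in (S7) and equals $J$ at $\theta$. Its boundary norm is at most
$$b'\Big(1+\frac{2L_0^2}{L}+\frac{2\kappa e^{-L_0s\theta}}{s\theta}\Big)\le b(1+s)(1+2s)\le be^{3s}.$$
Take the infimum over $F$ and use Proposition 9. ∎

*Proof of Theorem 1(iii).* Choose $m=O\big(d^2\delta^{-1}\log(2d/\delta)\big)$ such that $\log(2\Gamma_m)/m\le\delta/4$. With $\ell=\log(2\gamma^{-m})$, put
$$\theta=\frac{\delta}{4+2\ell^2},\qquad s=\frac{\theta\delta}{12},$$
and take $L$ from Lemma 11. Lemmas 10 and 11 give
$$0\le D^{\inf,\infty}+\frac1\theta\log v(s,L)\le\delta.$$
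Both $1/\theta$ and $L$ are bounded by polynomials in $d$, $1/\delta$ and $\log(1/\gamma)$.

It remains to write (S7) as a semidefinite program. Let $U$ and $V$ be Stinespring operators of $\mathcal N$ and $\mathcal M$, with environments of dimension at most $|A||B|$. The norm constraints in (S7) are equivalent to
$$\begin{pmatrix}qI&W_j(t)^\dagger\\W_j(t)&I\end{pmatrix}\ge0\qquad(t\in\mathbb R,\ j=0,1),$$
where $W_0(t)=(F(it)\otimes I)U$ and $W_1(t)=(F(1+it)^\dagger\otimes I)V$. Each of these two matrices is a Hermitian trigonometric polynomial $\sum_{|k|\le L}C_ke^{ikst}$. Its coefficients are real-affine functions of $q$ and the $F_k$.

By the matrix Fejér–Riesz theorem [22], such a polynomial is positive semidefinite for all $t$ exactly when there is a block matrix $(X_{ab})_{a,b=0}^L\ge0$ with $C_k=\sum_{b-a=k}X_{ab}$ for every $k$. Hence $v(s,L)$ is the value of a semidefinite program with two blocks, each of order at most $(L+1)|A|(1+|B|^2)$. ∎

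## V. The de Finetti reduction

Theorem 4 follows from a statement about convex sets. Its hypothesis is also met by the permutation-invariant elements of any sequence of sets satisfying the polar assumption of [2].

**Proposition 12.** *Let $\mathscr C$ be a nonempty compact convex set of positive semidefinite operators on $B$, and put $h(X)=\max_{\sigma\in\mathscr C}\operatorname{Tr}[\sigma X]$. There is a probability measure $\mu$ on $\mathscr C$ with the following property. If $Z\ge0$ on $B^n$ is permutation invariant and*
$$\operatorname{Tr}[ZX^{\otimes n}]\le h(X)^n\quad\text{for all }X\ge0,\tag{S8}$$
*then $Z\le\Gamma_n^2\int\sigma^{\otimes n}d\mu(\sigma)$.*

*Proof.* The case $\mathscr C=\{0\}$ is trivial. Otherwise let $\Pi$ project onto the joint support of $\mathscr C$. Taking $X=I+t(I-\Pi)$ in (S8) and letting $t\to\infty$ shows that $Z$ is supported in $\Pi^{\otimes n}$. Restricting $B$ to the range of $\Pi$ does not increase $\Gamma_n$. We may therefore assume that $\mathscr C$ contains a positive definite operator.

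The set
$$\mathscr K=\{x\in\mathscr L(B):xx^\dagger\le\sigma\text{ for some }\sigma\in\mathscr C\}$$
is a compact neighbourhood of zero and is invariant under phases. It is convex because $x\mapsto xx^\dagger$ is operator convex. So it is the unit ball of a norm on $\mathscr L(B)\cong\mathbb C^{d^2}$.

Apply Lemma 13 below to this norm, with the pairing $\operatorname{Tr}[wx]$. It provides a random pair $(x,w)$, whose law does not depend on $n$ or $Z$, with $x\in\mathscr K$ and $w$ in the dual unit ball. Since $\sqrt Z$ is permutation invariant,
$$\sqrt Z=\Gamma_n\,\mathbb E\big[\operatorname{Tr}[w^{\otimes n}\sqrt Z]\;x^{\otimes n}\big].\tag{S9}$$

We next bound the coefficient in (S9). The set $\mathscr K$ contains $\sigma^{1/2}U$ for every $\sigma\in\mathscr C$ and every unitary $U$. Hence $\|w\sigma^{1/2}\|_1\le1$ for every $\sigma\in\mathscr C$. Alberti's formula for the fidelity [23] states that
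$$\|w\sigma^{1/2}\|_1=\inf_{X>0}\tfrac12\big(\operatorname{Tr}[\sigma X]+\operatorname{Tr}[w^\dagger wX^{-1}]\big).$$
The expression being minimized is linear in $\sigma$ and convex in $X$. The minimax theorem [18] and the arithmetic–geometric mean inequality therefore give
$$\inf_{X>0}h(X)\operatorname{Tr}[w^\dagger wX^{-1}]\le1.$$
By the Cauchy–Schwarz inequality and (S8),
$$|\operatorname{Tr}[w^{\otimes n}\sqrt Z]|^2\le\inf_{X>0}\operatorname{Tr}[w^\dagger wX^{-1}]^n\operatorname{Tr}[ZX^{\otimes n}]\le1.$$

Any bounded random matrix $Y$ satisfies $(\mathbb EY)(\mathbb EY)^\dagger\le\mathbb E[YY^\dagger]$. Applied to (S9), this gives
$$Z\le\Gamma_n^2\,\mathbb E[(xx^\dagger)^{\otimes n}].$$
The set of pairs $(x,\sigma)$ with $xx^\dagger\le\sigma\in\mathscr C$ is compact, so it admits a Borel selection $x\mapsto\sigma(x)$. Let $\mu$ be the law of $\sigma(x)$. ∎

*Proof of Theorem 4.* Take $\mathscr C=\mathscr B_1$, so that $h(X)=\|\mathcal M^\dagger(X)\|_\infty$ for $X\ge0$. By (A2),
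$$\operatorname{Tr}[\sigma_nX^{\otimes n}]=\operatorname{Tr}\big[\sigma'\,(X^{\otimes(n-1)}\otimes\mathcal M^\dagger(X))\big]\le h(X)\operatorname{Tr}[\sigma_{n-1}X^{\otimes(n-1)}]$$
for some $\sigma_{n-1}\in\mathscr B_{n-1}$. By induction $\sigma_n$ satisfies (S8), and hence so does $\overline{\sigma_n}$. Proposition 12 gives (4). For any test $T$,
$$\operatorname{Tr}[\sigma_n\overline T]=\operatorname{Tr}[\overline{\sigma_n}\,T]\le\Gamma_n^2\,\beta^{\rm iid}(T).$$
The same argument with $\mathcal N$ and $I-T$ gives the bound on $\alpha(\overline T)$. ∎

**Remark.** In general, the factor in (4) cannot be replaced by anything smaller than $\sqrt{\Gamma_n}$. Indeed, for the identity channel every state on $B^n$ is an output. The permutation-invariant operators form a direct sum of matrix algebras, of orders $k_i$ with $\sum_ik_i^2=\Gamma_n$. So there are $\sum_ik_i\ge\sqrt{\Gamma_n}$ mutually orthogonal permutation-invariant states. An operator dominating all of them has trace at least $\sqrt{\Gamma_n}$.

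## VI. A useful reproducing formula

The following lemma is the homogeneous form of the Cauchy–Fantappiè formula of Leray [17] for a convex body. We include a direct proof. Pairings are bilinear, and $\|w\|_*=\max\{|w\cdot x|:\|x\|\le1\}$ is the dual norm.

**Lemma 13.** *For every norm $\|\cdot\|$ on $\mathbb C^N$, there is a random pair $(x,w)$ with $\|x\|\le1$ and $\|w\|_*\le1$ such that, for every $n$ and every symmetric tensor $S\in(\mathbb C^N)^{\otimes n}$,*
$$S=\binom{n+N-1}{n}\,\mathbb E\big[(w^{\otimes n}\cdot S)\,x^{\otimes n}\big].\tag{S10}$$

*Proof.* *1) Smooth norms.* Suppose that $\phi(x)=\|x\|^2$ is smooth away from zero, and that its complex Hessian $H_{jk}=\partial_j\bar\partial_k\phi$ is positive definite there. Put $w_j(x)=\partial_j\phi(x)$. The derivative of $\phi$ in a direction $v$ is $2\operatorname{Re}(w\cdot v)$, and it is at most $2\|x\|\|v\|$. Hence $\|w(x)\|_*\le\|x\|$.

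The identity $\phi(\tau x)=|\tau|^2\phi(x)$ for $\tau\in\mathbb C$ gives $\phi=\sum_jx_jw_j$. Therefore
$$\bar\partial_kw_j=H_{jk},\qquad\bar\partial_k\phi=\sum_jx_jH_{jk}.$$
Let $\hat H$ be the adjugate of $H$, so that $\sum_kH_{jk}\hat H_{ki}=\delta_{ij}\det H$. Since $H$ is the Jacobian matrix of $w$ with respect to the $\bar\partial_k$, Piola's identity [24] gives $\sum_k\bar\partial_k\hat H_{ki}=0$. That identity uses only the product rule and the commutation of derivatives, so it applies to the $\bar\partial_k$.

For multi-indices $a,b$, and with $e_i$ the $i$-th unit multi-index, it follows that
$$\sum_k\bar\partial_k\big(\hat H_{ki}\,x^aw^be^{-\phi}\big)=\big(b_i\,x^aw^{b-e_i}-x^{a+e_i}w^b\big)e^{-\phi}\det H.$$
The matrix $H$ is homogeneous of degree zero. The vector field on the left is thus bounded near zero and decays rapidly at infinity, so the left side integrates to zero over $\mathbb C^N$.

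Draw $x$ with density proportional to $e^{-\phi}\det H$, and put $w=w(x)$. We have shown that $\mathbb E[x^{a+e_i}w^b]=b_i\,\mathbb E[x^aw^{b-e_i}]$. By induction, $\mathbb E[x^aw^b]=a!\,\delta_{ab}$ whenever $|a|=|b|$. The multinomial theorem then gives
$$\mathbb E\big[(w\cdot v)^n\,x^{\otimes n}\big]=n!\,v^{\otimes n}\qquad(v\in\mathbb C^N).$$

Write $x=r\hat x$ with $r=\|x\|$, so that $w(x)=r\,w(\hat x)$. By homogeneity, $r$ is independent of $\hat x$ and has density proportional to $r^{2N-1}e^{-r^2}$. Hence $\mathbb E\,r^{2n}=(n+N-1)!/(N-1)!$. The pair $(\hat x,w(\hat x))$ therefore satisfies (S10) for $S=v^{\otimes n}$. These tensors span the symmetric subspace.

*2) General norms.* Let $y_1,y_2,\dots$ be dense in the dual unit ball, and define
$$\|x\|_{(k)}^2=\Big(\sum_{j\le k}|y_j\cdot x|^{2k}\Big)^{1/k}+\frac1k\sum_i|x_i|^2.$$
For large $k$, the vectors $y_1,\dots,y_k$ span $\mathbb C^N$, so this squared norm is smooth away from zero. Its complex Hessian is at least $I/k$, since the first term is convex. Step 1 thus applies to $\|\cdot\|_{(k)}$.

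The ratio $\|x\|_{(k)}/\|x\|$ tends to one uniformly, and so does the ratio of the dual norms. The laws constructed in step 1 are therefore supported in a common compact set. Any weak limit point of them is supported on $\{\|x\|\le1,\ \|w\|_*\le1\}$ and satisfies (S10) for every $n$. ∎
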